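# Faster Optimal Transport with Small Tropical Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating the optimal transport (OT) plan between two distributions of size $n$ requires, in general, reading $\Omega(n^2)$ entries of the cost matrix. Song and Zhou obtained $\widetilde O(\epsilon^{-2}n\tau)$ time for costs of treewidth $\tau$ by exploiting sparsity. We show that treewidth also bounds the tropical rank of the cost, and that small tropical rank alone suffices. Given only entry access to a cost of tropical rank $m$, our algorithm finds an $\epsilon$-approximate plan from $\widetilde O(\min\{n^2,\ nm+\epsilon^{-2}m^2\})$ entries, in time larger by a factor $n^{o(1)}$. A lower bound matches this in all three parameters, up to logarithmic factors.

## 1 Introduction

Optimal transport compares two distributions by the cheapest way of moving one onto the other. The distributions have size $n$, but the cost matrix $C$ has $n^2$ entries. When entries are computed on demand, evaluating them is often the main expense.

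For arbitrary costs, the time for additive error $\epsilon$ has fallen from $\widetilde O(\epsilon^{-3}n^2)$ [ANR17] to $\widetilde O(\epsilon^{-2}n^2)$ [DGK18], then to $\widetilde O(\epsilon^{-1}n^2)$ [BJKS18, Qua18], and finally to $n^{2+o(1)}$ [CKL+22]. Further progress needs structure in $C$.

Song and Zhou [SZ23] proposed treewidth as that structure. For a nonnegative cost $C=AA^\top$, they write the Sinkhorn kernel as a rank-one matrix plus a matrix with $O(n\tau)$ nonzeros. This is valid when the graph of $C$ has treewidth $\tau$. Their definition, however, measures a graph on the columns of $A$, which by itself does not make $C$ sparse: a single all-ones column has treewidth $0$. This suggests a question.

> *Apart from sparsity, what does small treewidth give a cost matrix, and is that property enough for near-linear time?*

The property we identify is small *tropical rank*. The tropical rank $\operatorname{trk}(C)$ is the largest size of a square submatrix whose minimum-cost permutation is unique [DSS05]. We determine how many entries must be read under this assumption alone. Table 1 compares the bounds.

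| References | Assumption on $C$ | Access | Time |
|---|---|---|---|
| [DGK18] | none | entries | $\epsilon^{-2}n^2$ |
| [BJKS18, Qua18] | none | entries | $\epsilon^{-1}n^2$ |
| [CKL+22] | none | entries | $n^2$ |
| [SZ23] | treewidth $\tau$ | sparse representation | $\epsilon^{-2}n\tau$ |
| Theorems 1.1 and 1.2 | tropical rank $m$ | entries | $\min\{n^2,\ nm+\epsilon^{-2}m^2\}$, tight |

*Table 1. Costs lie in $[0,1]$. Logarithmic and $n^{o(1)}$ factors are omitted.*

### 1.1 Our Result

The upper bound needs only the *tropical rank with margin $\eta$*, written $\operatorname{trk}_\eta(C)$ (Definition 2.6). It is at most $\operatorname{trk}(C)$.

**Theorem 1.1.** *Let $\epsilon\in(0,1)$ and $\eta=\epsilon/(2400\lceil\log_2n\rceil)$. Suppose we are given marginals $r,c$, entry access to $C\in[0,1]^{n\times n}$, and an integer $m\ge\operatorname{trk}_\eta(C)$. Algorithm 1 outputs a transport plan that is $\epsilon$-approximate with probability at least $0.9$. In expectation it reads*
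$$\widetilde O\big(\min\{n^2,\ nm+\epsilon^{-2}m^2\}\big)$$
*entries, and its expected running time is at most $n^{o(1)}$ times this bound.*

The bound never exceeds $\widetilde O(\epsilon^{-1}nm)$, and it is $\widetilde O(nm)$ for all $\epsilon\ge\sqrt{m/n}$. Both terms are necessary.

**Theorem 1.2.** *Let $17\le m\le n$ and $0<\epsilon\le1/8$. Suppose an algorithm finds an $\epsilon$-approximate plan with probability at least $0.9$ for all marginals and all $C\in\{0,1\}^{n\times n}$ with $\operatorname{trk}(C)\le m$. Then on some such input it reads $\Omega(\min\{n^2,\ nm+\epsilon^{-2}m^2\})$ entries in expectation.*

Lemmas 2.7 and 2.8 apply Theorem 1.1 to both meanings of treewidth.

**Corollary 1.3.** *If the graph of $C$ has treewidth $\tau$, then $\widetilde O(n\tau+\epsilon^{-2}\tau^2)$ entries suffice. If $C=AA^\top$ with $A\ge0$, and the column graph of $A$ has fixed treewidth $\tau$, then $\widetilde O(\epsilon^{-(\tau+1)/2}n+\epsilon^{-\tau-3})$ entries suffice. Neither case needs $A$, a tree decomposition, or the positions of the nonzeros.*

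Theorem 1.1 also covers min-plus products with inner dimension $m$ and cocircuit matrices of rank-$m$ matroids [DSS05]. Small tropical rank does not imply a short description. By Lemma 2.7, deleting any set of ones from the incidence matrix of a projective plane leaves tropical rank at most $3$, and this gives $2^{\Omega(n^{3/2})}$ different costs.

### 1.2 Related Work

**OT problems.** The closest earlier algorithms also avoid reading all of $C$. Altschuler, Bach, Rudi and Weed [ABRW18] use low-rank kernels for the squared Euclidean cost in low dimension. Li, Yu, Li and Meng [LYLM23] sample $\widetilde O(n)$ entries, under conditions that include a well-conditioned kernel and potentials whose oscillation is of the order of the regularization. For arbitrary metrics, Beretta and Rubinstein [BR24] estimate the OT value, without producing a plan, in time $n^{2-\Omega(\epsilon)}$. Minibatch OT [FZF+20] solves random submatrices, and Stromme [Str23] bounds the sampling error of entropic OT by covering numbers at one scale.

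**Treewidth and rank problems.** When the nonzeros of a sparse cost are listed, one can use flow algorithms for general graphs [CKL+22, BCK+23] or for graphs of small treewidth [DY24]. We claim no speedup in that input model. For zero-one matrices, parameters close to ours govern code sparsification [BG25]. We know of no earlier published OT algorithm parameterized by tropical rank.

### 1.3 Technique Overview

**Analysis.** We maintain a plan $X$ and shrink its optimality gap by a constant factor per round. A round draws $s=\widetilde O(m/\epsilon)$ *pairs* from $X$ and reads the $s\times s$ block they span.

Sampling rows and columns independently would call for $s\approx m/\epsilon^2$, and hence $m^2/\epsilon^4$ reads. With pairs, the sampled quantity is a nonnegative dual slack, and constant relative accuracy is enough. The current plan serves as a control variate, in the spirit of [JZ13].

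We compute an approximate Sinkhorn scaling of the block. Small tropical rank forces its row maxima to sum to $O(m)$, and lets us estimate each one from $\widetilde O(m)$ entries. The same holds for columns. These estimators form a *rule* that can be evaluated on the whole matrix. There are only $\exp(\widetilde O(m))$ rules, so a duality argument shows that the learned rule also locates an improvement of $X$ itself.

**Running time.** This improvement is a dense matrix that we never compute. We sample $\widetilde O(nm+\epsilon^{-2}m^2)$ positions as the rule prescribes and solve a flow problem on them. To show that little is lost, we split the sample into batches, each of which cancels the marginal errors of the previous one. This step is related to the nibble method [Röd85] and to edge sampling in regular bipartite graphs [GKK09].

**Roadmap.** Section 2 gives the preliminaries and the treewidth bounds. Section 3 analyzes one sampled block. Section 4 presents the algorithm and proves Theorem 1.1. Section 5 proves Theorem 1.2.

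## 2 Preliminary

We assume $n\ge2$. We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $z^+,z^-$ for the positive and negative parts of $z$. The norm $\|\cdot\|_1$ is entrywise. The notation $\widetilde O$ hides powers of $\log(n/\epsilon)$. Arithmetic on reals has unit cost, and constants are not optimized.

### 2.1 Problem Formulation

**Definition 2.1.** Let $r,c$ be positive probability vectors. A *plan* is a matrix $X\ge0$ with $X\mathbf 1=r$ and $X^\top\mathbf 1=c$. A *subplan* satisfies the same constraints with $\le$. A plan is *$\epsilon$-approximate* if $\langle C,X\rangle$ is within $\epsilon$ of the minimum over all plans.

We use the first half of the rounding procedure of [ANR17].

**Lemma 2.2 (Trimming).** *For a matrix $Y\ge0$ and vectors $p,q\ge0$, there is $0\le Y'\le Y$ with $Y'\mathbf 1\le p$, $Y'^\top\mathbf 1\le q$ and*
$$\|Y-Y'\|_1\le\|(Y\mathbf 1-p)^+\|_1+\|(Y^\top\mathbf 1-q)^+\|_1 .$$

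*Proof.* Scale down the overfull rows, and then the overfull columns. The first step increases no column sum. ∎

**Lemma 2.3 ([BCK+23, Theorem 1.1]).** *A minimum-cost flow on $E$ arcs, with integer demands, capacities and costs of absolute value at most $U$, can be computed in $E^{1+o(1)}\log^2U$ time.*

Integer optimal potentials are shortest-path distances in the residual graph. A second call finds them: send one unit from an added source to every vertex, and read the distances along the arcs that carry flow.

### 2.2 Inequalities

In this subsection, $\omega_1,\dots,\omega_s$ are independent and identically distributed, and $H\ge1$ is an integer.

**Lemma 2.4.** *For a family of at most $e^H$ functions $\phi$ with values in $[0,1]$,*
$$\mathbb E\max_\phi\Big(\frac s2\,\mathbb E\phi-\sum_a\phi(\omega_a)\Big)\le H,\qquad \mathbb E\max_\phi\Big(\sum_a\phi(\omega_a)-2s\,\mathbb E\phi\Big)\le H .$$

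*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence the exponential of each bracket has mean at most $1$. Sum over the family and apply Jensen's inequality. ∎

The next proof counts disjoint tuples, as in [ET90].

**Lemma 2.5.** *Let $\kappa,\psi$ be $[0,1]$-valued functions of two arguments, and let $\mu=s^2\,\mathbb E[\kappa(\omega_1,\omega_2)\psi(\omega_1,\omega_2)]$. Let $V$ be the maximum of $\sum_{a\ne b}B_{ab}\psi(\omega_a,\omega_b)$ over matrices with $0\le B_{ab}\le\kappa(\omega_a,\omega_b)$ and all row and column sums at most $1$. Then*
$$\Pr[V\ge4\mu+16H]\le4^{-H}.$$

*Proof.* Take a maximizing $B$ and expand $V^H$ as a sum over sequences of $H$ arcs $(a,b)$. Call an arc *fresh* if it shares no endpoint with an earlier fresh arc.

Fix the fresh arcs and their positions. Every other arc touches one of at most $2H$ indices, so summing over it contributes a factor of at most $4H$. Bound the weight of each fresh arc by $\kappa\psi$.

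Arcs with disjoint endpoints give independent factors, so the sum over $t$-tuples of such arcs has mean at most $\mu^t$. Therefore
$$\mathbb EV^H\le\sum_t\binom Ht(4H)^{H-t}\mu^t=(\mu+4H)^H,$$
and Markov's inequality completes the proof. ∎

### 2.3 Tropical rank and treewidth

**Definition 2.6.** For $\eta>0$, let $\operatorname{trk}_\eta(C)$ be the largest $t$ for which there are rows $i_1,\dots,i_t$, columns $j_1,\dots,j_t$ and reals $u_a,v_a$ with
$$C_{i_aj_a}\le u_a+v_a,\qquad C_{i_aj_b}\ge u_a+v_b+\eta\quad(a\ne b).$$
We call these data a *witness* of size $t$.

In a witness, the identity is the unique cheapest permutation. Thus $\operatorname{trk}_\eta\le\operatorname{trk}$, and strict complementarity gives equality for small enough $\eta$. A witness cannot contain two equal rows or two equal columns. So neither rank increases when we transpose, pass to a submatrix, or repeat rows and columns.

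The *graph of $C$* joins $i\ne j$ when $C_{ij}$ or $C_{ji}$ is nonzero.

**Lemma 2.7.** *If $C\ge0$ has no $t\times t$ submatrix with all entries positive, then $\operatorname{trk}(C)\le2t-1$. In particular, if the graph of $C$ has treewidth $\tau$, then $\operatorname{trk}(C)\le2\tau+3$.*

*Proof.* Order a witness so that $u_1\ge u_2\ge\cdots$. For $a<b$,
$$C_{i_aj_b}>u_a+v_b\ge u_b+v_b\ge C_{i_bj_b}\ge0 .$$
If the witness has size $2t$, its first $t$ rows and last $t$ columns form a positive submatrix.

A positive submatrix of size $\tau+2$ gives a subgraph of minimum degree at least $\tau+1$. A graph of treewidth $\tau$ has no such subgraph. ∎

The *column graph of $A$*, used in [SZ23], joins two columns when some row is nonzero in both.

**Lemma 2.8.** *Let $C=AA^\top\in[0,1]^{n\times n}$ with $A\ge0$. If the column graph of $A$ has treewidth $\tau$, then $\operatorname{trk}_\eta(C)\le(60/\sqrt\eta)^{\tau+1}$ for $\eta\le1$.*

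*Proof.* We combine color-coding [AYZ95] with Minty's change of variables [Min62]. The support of a row of $A$ is a clique, so it has at most $d=\tau+1$ elements. Given a witness of size $t$, let $x_a,y_a$ be rows $i_a,j_a$ of $A$. They have norm at most $1$, and
$$\langle x_a-x_b,\ y_a-y_b\rangle\le-2\eta\qquad(a\ne b).\tag{1}$$

Hash the coordinates randomly into $2d$ buckets and add the entries in each bucket. For each $a$, the hash is injective on $\operatorname{supp}x_a\cup\operatorname{supp}y_a$ with probability at least $(2d)!/(2d)^{2d}\ge e^{-2d}$. Fix a hash for which this holds for at least $e^{-2d}t$ indices, and keep those indices. Hashing preserves their norms and the products $\langle x_a,y_a\rangle$. It can only increase $\langle x_a,y_b\rangle$, so Eq. (1) survives.

At least a $4^{-d}$ fraction of the remaining $x_a$ are supported on one set of $d$ buckets. Keep those indices and restrict all vectors to that set, which again preserves Eq. (1). The points $z_a=x_a-y_a\in\mathbb R^d$ satisfy $\|z_a\|_2^2\le2$ and
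$$\|z_a-z_b\|_2^2\ge-4\langle x_a-x_b,\ y_a-y_b\rangle\ge8\eta .$$
By comparing volumes, there are at most $(1+\eta^{-1/2})^d$ of them. Hence $t\le(8e^2/\sqrt\eta)^d$. ∎

## 3 Analysis of One Sampled Block

Section 3.1 fixes the parameters, and Section 3.2 gives two consequences of small rank. Section 3.3 scales the block, and Section 3.4 compresses the scaling into a rule. Section 3.5 shows that the block detects the optimality gap. Section 3.6 transfers this to the whole matrix.

### 3.1 Definitions

**Definition 3.1 (Parameters).** Let
$$\ell=\lceil\log_2n\rceil,\qquad T=\lceil\log_2(1200/\epsilon)\rceil,\qquad\theta=2^{-T},\qquad Q=\ell/\theta,$$
$$k=2048\,m\ell,\qquad H=\big\lceil4k\ln\big(n(Q+\ell+5)\big)\big\rceil .$$
Let $s$ be the least power of two with $s\ge H/\theta$.

Thus $H=\widetilde O(m)$ and $s=\widetilde O(m/\epsilon)$. Throughout this section we assume $s\le n$.

**Definition 3.2 (Profit and gap).** Let $D=\lfloor QC\rfloor$ and $W=1-D/Q$, entrywise. The *profit* of a matrix $Y$ is $\langle W,Y\rangle$. The *gap* $\delta(X)$ of a plan $X$ is the maximum profit of a plan minus the profit of $X$.

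The entries of $W$ lie in $[0,1]$, and every plan $X$ is $(\delta(X)+\theta)$-approximate for $C$. A witness $(u,v)$ for $D$ with margin $2$ gives the witness $((u+\mathbf 1)/Q,\ v/Q)$ for $C$ with margin $1/Q\ge\eta$. Hence $\operatorname{trk}_2(D)\le m$.

Fix a plan $X$ and draw pairs $\omega_a=(i_a,j_a)$, $a\in[s]$, independently from $X$. The *block* is the matrix $M_{ab}=D_{i_aj_b}$. It also satisfies $\operatorname{trk}_2(M)\le m$.

### 3.2 Few columns matter

Let $F$ be an integer matrix with $s$ columns and $\operatorname{trk}_2(F)\le m$, and let $v\in\mathbb R^s$. We say that column $b$ *beats* a set $R$ of columns if some row $i$ has
$$F_{ib}-v_b\le F_{ib'}-v_{b'}-2\qquad\text{for all }b'\in R .$$
In any set of columns, at most $m$ beat the rest of the set, because those columns and their rows form a witness.

We combine this observation with two standard devices, Clarkson's sampling argument [Cla95] and exponential races [Coh97].

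**Lemma 3.3.** *For integer $v$, there is a set $S$ of at most $8m\ell$ columns such that every row $i$ satisfies*
$$\min_{b\in S}(F_{ib}-v_b)\le\min_{b\in[s]}(F_{ib}-v_b)+1 .$$
*It can be found in expected time linear in the size of $F$.*

*Proof.* Start with $J=[s]$ and $S=\emptyset$. While $|J|>4m$, draw a uniform $4m$-subset $R$ of $J$. A uniform $b\in J\setminus R$ is a uniform element of $R\cup\{b\}$, so it beats $R$ with probability less than $1/4$. With probability at least $1/2$, therefore, at most $|J|/2$ columns of $J$ beat $R$. Redraw until this happens, add $R$ to $S$, and replace $J$ by those columns. When $|J|\le4m$, add $J$ to $S$.

There are at most $\ell$ halvings, and a trial scans only the columns in $J$. A discarded column does not beat $R$. By integrality, on every row some member of $R$ exceeds it by at most $1$. ∎

**Lemma 3.4.** *Let $w_{ib}=2^{v_b-F_{ib}}$. Then*
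$$\sum_b\max_i\frac{w_{ib}}{\sum_{b'}w_{ib'}}\le4m .$$

*Proof.* Replace each $v_b$ by $v_b-\log_2E_b$, where the $E_b$ are independent standard exponential variables. Column $b$ then beats all other columns on row $i$ exactly when $4E_b/w_{ib}\le E_{b'}/w_{ib'}$ for all $b'\ne b$. This event has probability
$$\frac{w_{ib}/4}{w_{ib}/4+\sum_{b'\ne b}w_{ib'}}\ge\frac{w_{ib}}{4\sum_{b'}w_{ib'}} .$$
Choose the best row for each $b$ and sum over $b$. At most $m$ of these events occur together. ∎

### 3.3 Scaling the block

We need a Sinkhorn scaling of the kernel $2^{-M}$ only up to constant factors. A piecewise linear version of the entropy provides one.

**Lemma 3.5.** *One flow problem with $O(s^2\ell)$ arcs yields $u,v\in\mathbb Z^s$ and a doubly stochastic matrix $B$ such that $K_{ab}=2^{u_a+v_b-M_{ab}}/s$ satisfies:*

1. *Every row and column sum of $K$ lies in $[1/2,2]$.*
2. *$K_{ab}\le1$ and $B_{ab}\le2K_{ab}$ for all $a,b$.*
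3. *$\langle M,B\rangle\le\sum_au_a+\sum_bv_b$.*

*Proof.* Give each row supply $s$ and each column demand $s$. For $t=0,\dots,\log_2s$, join $a$ to $b$ by an arc of capacity $2^t$ and cost $M_{ab}+t$. Let $sB_{ab}$ be the total optimal flow from $a$ to $b$, and let $u,v$ be integer optimal potentials.

Put $z=u_a+v_b-M_{ab}$. By complementary slackness, arcs with $t<z$ are full and arcs with $t>z$ are empty. The arcs have total capacity $2s-1>s$, so $z\le\log_2s$. It follows that
$$2^z-1\le sB_{ab}\le2^{z+1}.$$
This gives Part 2, and summing over a row or column gives Part 1. Part 3 holds because $B_{ab}>0$ implies $z\ge0$. ∎

### 3.4 Compressing the scaling

**Definition 3.6 (Rule).** A *list* is a nonempty sequence of at most $k$ elements of $[n]\times\{0,\dots,Q+\ell+3\}$. Two lists $L,L'$ define the *row score*
$$\pi(i)=\min\Big\{1,\ 16\,\frac{\max_{(j,z)\in L}2^{z-D_{ij}}}{\sum_{(j,z)\in L'}2^{z-D_{ij}}}\Big\}.$$
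A *column score* $\pi'$ is defined in the same way from $D^\top$. A *rule* is a pair $\Pi=(\pi,\pi')$. With each rule we associate
$$x_i=2s\,\pi(i)r_i,\qquad y_j=2s\,\pi'(j)c_j,\qquad\Gamma_{ij}=\min\{x_ic_j,\ r_iy_j\}.$$

A rule consists of four lists, so there are at most $e^H$ rules. Evaluating a score takes at most $2k$ reads.

**Lemma 3.7.** *From the output of Lemma 3.5, in expected time $\widetilde O(s^2)$, we can find a rule with*
$$B_{ab}\le\min\{\pi(i_a),\pi'(j_b)\},\qquad\sum_a\pi(i_a)\le H,\qquad\sum_b\pi'(j_b)\le H .$$
*This learned rule satisfies $\mathbb E\|x\|_1\le8H$ and $\mathbb E\|y\|_1\le8H$.*

*Proof.* By symmetry, it suffices to construct $\pi$. Since $K_{ab}\ge2^{v_b-v_{b'}-Q}K_{ab'}$, the bounds on column sums give $v_b-v_{b'}\le Q+2$. Shift $u$ and $v$ in opposite directions so that $0\le v_b\le Q+2$ for all $b$.

Let $\sigma_a=\max_bK_{ab}$ and $\sigma'_b=\max_aK_{ab}$. These are powers of two in $[1/(2s),1]$. Lemma 3.4, applied to $M$ and $M^\top$, and Part 1 of Lemma 3.5 give
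$$\sum_a\sigma_a\le8m,\qquad\sum_b\sigma'_b\le8m .$$

For the numerator, apply Lemma 3.3 to $M$, and let $L$ consist of the pairs $(j_b,v_b)$ with $b\in S$. At row $i_a$, the numerator multiplied by $2^{u_a}/s$ lies in $[\sigma_a/2,\sigma_a]$.

For the denominator, we use sensitivity sampling [LS10]. Let $\Lambda\in[64\ell,128\ell)$ be a power of two. Independently for each $b$, with probability $p_b=\min\{1,\Lambda\sigma'_b\}$, put $(j_b,\ v_b-\log_2p_b)$ in $L'$.

At row $i_a$, the denominator multiplied by $2^{u_a}/s$ has mean $\sum_bK_{ab}\in[1/2,2]$. Each of its terms is either deterministic or at most $1/\Lambda$. By the Chernoff bound, it lies in $[1/4,4]$ for all $a$, except with probability $2se^{-\Lambda/16}\le1/4$. Also $\mathbb E|L'|\le8m\Lambda\le k/2$. So with probability at least $1/4$ all estimates hold and $|L'|\le k$. We check this and redraw on failure.

Combining the two estimates gives $\min\{1,2\sigma_a\}\le\pi(i_a)\le64\sigma_a$. Hence $B_{ab}\le\pi(i_a)$ and $\sum_a\pi(i_a)\le512m\le H$.

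Finally, Lemma 2.4 over all row scores gives $\mathbb E[\frac s2\sum_ir_i\pi(i)]\le2H$, which is the bound on $\mathbb E\|x\|_1$. ∎

### 3.5 The block detects the gap

Let $\widehat G$ be the profit per pair gained by replacing the sampled pairing with $B$:
$$\widehat G=\frac1s\Big(\sum_{a,b}B_{ab}W_{i_aj_b}-\sum_aW_{i_aj_a}\Big).$$

**Lemma 3.8.** *We have $\mathbb E\widehat G\ge\delta(X)/2-4\theta$.*

*Proof.* For every list $L$, define
$$f_L(i)=\min_{(j,z)\in L}(D_{ij}-z),\qquad g_L(j)=\min_{i\in[n]}(D_{ij}-f_L(i)),$$
and let $\phi_L(i,j)=D_{ij}-f_L(i)-g_L(j)$. The values of $f_L$ differ by at most $Q$, so $0\le\phi_L\le2Q$. If $X^*$ is a plan of maximum profit, then
$$\langle\phi_L,X\rangle\ge\langle\phi_L,X-X^*\rangle=\langle D,X-X^*\rangle=Q\,\delta(X),$$
where the first step uses $\phi_L\ge0$ and the second uses the equality of marginals. Lemma 2.4 for the functions $\phi_L/(2Q)$ now gives
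$$\mathbb E\min_L\sum_a\phi_L(\omega_a)\ge sQ\,\delta(X)/2-2QH .\tag{2}$$

Shift $v$ as in Lemma 3.7, and apply Lemma 3.3 to the $n\times s$ matrix $(D_{ij_b})$. This step is used only in the analysis. The resulting list $L$ of pairs $(j_b,v_b)$ has $f_L(i)\le D_{ij_b}-v_b+1$ for all $i\in[n]$ and $b\in[s]$. Thus $g_L(j_b)\ge v_b-1$. Since $K_{ab}\le1$, we also have $f_L(i_a)\ge u_a-\ell$. Therefore
$$\sum_a\phi_L(\omega_a)\le\sum_a(M_{aa}-u_a-v_a)+s(\ell+1)\le sQ\,\widehat G+s(\ell+1),$$
where the last step follows from Part 3 of Lemma 3.5.

Combine this with Eq. (2), and use $H/s\le\theta$ and $(\ell+1)/Q\le2\theta$. ∎

### 3.6 From the block to the whole matrix

We measure a rule by the best way of removing a part $Z$ of $X$ and rerouting it within the capacities $\Gamma$.

**Definition 3.9.** Let $G(\Pi)$ be the maximum of $\langle W,Y-Z\rangle$ subject to
$$X/4\le Z\le X,\qquad0\le Y\le\Gamma,\qquad Y\mathbf 1\le Z\mathbf 1,\qquad Y^\top\mathbf 1\le Z^\top\mathbf 1 .$$

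The constraint $Z\ge X/4$ releases a constant fraction of every row and column. Section 4.1 needs this room to correct sampling errors.

**Lemma 3.10.** *The learned rule satisfies $\mathbb E\,G(\Pi)\ge\delta(X)/4-13\theta$.*

*Proof.* Consider any fixed rule. Give the marginal constraints multipliers $f,g\ge0$, and put $\Delta_{ij}=W_{ij}-f_i-g_j$. By linear programming duality, optimal multipliers satisfy
$$G(\Pi)=\langle\Gamma,\Delta^+\rangle+\langle X,\Delta^-\rangle-\tfrac14\langle X,\Delta^+\rangle .\tag{3}$$
Truncating $f$ and $g$ at $1$ preserves $\Delta^+$ and does not increase $\Delta^-$. So we may assume $\Delta^+\le1$ and $\Delta^-\le2$. Fix one such $\Delta$ for every rule, before the pairs are drawn.

For each rule, apply Lemma 2.5 with
$$\kappa(\omega_a,\omega_b)=\min\{\pi(i_a),\pi'(j_b)\},\qquad\psi(\omega_a,\omega_b)=\Delta^+_{i_aj_b}.$$
For $a\ne b$, the indices $i_a\sim r$ and $j_b\sim c$ are independent, so $4\mu=2s\langle\Gamma,\Delta^+\rangle$. A union bound and $V\le s\le n$ give
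$$\mathbb E\max_\Pi\big(V-2s\langle\Gamma,\Delta^+\rangle\big)\le16H+n(e/4)^H\le17H .\tag{4}$$

Now take the learned rule. By Lemma 3.7, $B$ is admissible in the definition of $V$, and $\sum_aB_{aa}\le H$. Since $B$ is doubly stochastic, we may replace $W$ by $\Delta$ in the definition of $\widehat G$. Hence
$$\begin{aligned}
s\,\mathbb E\widehat G&\le\mathbb E\Big[V+H+\sum_a\Delta^-_{i_aj_a}-\sum_a\Delta^+_{i_aj_a}\Big]\\
&\le\mathbb E\Big[2s\langle\Gamma,\Delta^+\rangle+2s\langle X,\Delta^-\rangle-\frac s2\langle X,\Delta^+\rangle\Big]+21H\\
&=2s\,\mathbb E\,G(\Pi)+21H,
\end{aligned}$$
where the second step uses Eq. (4) and Lemma 2.4 for the families $\Delta^-/2$ and $\Delta^+$, and the last step uses Eq. (3). The claim follows from Lemma 3.8 and $H/s\le\theta$. ∎

## 4 Running Time with Small Tropical Rank

Section 4.1 shows that a few sampled positions carry the improvement from Section 3. Section 4.2 turns a set of positions into a plan. Section 4.3 assembles the algorithm.

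### 4.1 Sampling the improvement

Let $N=H/\theta^2$ and $\lambda=256T$. Given a rule, we draw each position $(i,j)$ an independent Poisson number of times, with mean
$$\nu_{ij}=4T\lambda\,(x_i+y_j+Nx_ic_j).\tag{5}$$

**Lemma 4.1.** *Fix a rule and a feasible pair $(Y,Z)$ in Definition 3.9. There is a random matrix $\widetilde Y\ge0$, supported on the drawn positions, with $\widetilde Y\mathbf 1\le Z\mathbf 1$, $\widetilde Y^\top\mathbf 1\le Z^\top\mathbf 1$ and*
$$\mathbb E\langle W,\widetilde Y\rangle\ge\langle W,Y\rangle-9\theta-\sqrt{(2\|x\|_1+1)/N}.$$

*Proof.* Let $r',c'$ be the marginals of $Z$, so that $r/4\le r'\le r$ and $c/4\le c'\le c$. Put $p=r'-Y\mathbf 1$ and $q=c'-Y^\top\mathbf 1$. Let $Y_0=pq^\top/\|p\|_1$, or $Y_0=0$ if $p=0$. Then $P=Y+Y_0$ has marginals $r',c'$, and
$$\chi:=\sum_{i,j}\frac{P_{ij}^2}{r'_ic'_j}\le2\sum_{i,j}\frac{Y_{ij}}{r'_i}\cdot\frac{x_ic_j}{c'_j}+2\sum_{i,j}\frac{(Y_0)_{ij}^2}{r'_ic'_j}\le8\|x\|_1+2,\tag{6}$$
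where the first inequality uses $Y\le\Gamma$, and the second uses $c\le4c'$, $p\le r'$ and $q\le c'$.

**Construction.** Split the draws uniformly at random into $T$ batches. The counts $\xi^t_{ij}$ are independent Poisson variables with means $\nu_{ij}/T$. Let $\mu_{ij}=TY_{ij}/\nu_{ij}$ and $Y^t_{ij}=\mu_{ij}\xi^t_{ij}$. By Eq. (5) and $Y\le\Gamma$,
$$\mathbb EY^t_{ij}=Y_{ij},\qquad\operatorname{Var}Y^t_{ij}=\mu_{ij}Y_{ij},\qquad\mu_{ij}\le\min\{r'_i,c'_j,1/N\}/\lambda .$$

Let $w_t=2^{-t}$ and $\alpha^1=\beta^1=0$. Write $\bar\alpha^t,\bar\beta^t$ for the vectors $\alpha^t,\beta^t$ with their entries clipped to $[-w_t/2,w_t/2]$. For $t=1,\dots,T$, define
$$S^t_{ij}=w_t-\bar\alpha^t_i-\bar\beta^t_j\in[0,2w_t],$$
$$\alpha^{t+1}_i=\frac1{r'_i}\sum_j(Y^t_{ij}-Y_{ij})S^t_{ij},\qquad\beta^{t+1}_j=\frac1{c'_j}\sum_i(Y^t_{ij}-Y_{ij})S^t_{ij}.$$
We will obtain $\widetilde Y$ by trimming $\sum_tY^t\circ S^t$.

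**Noise.** Let $t\ge2$, and condition on the batches before batch $t-1$. The coordinates of $\beta^t$ are then independent and centered. Each is a combination of centered Poisson variables with coefficients in $[0,4w_t/\lambda]$, and
$$\operatorname{Var}\beta^t_j\le\frac{16w_t^2}{\lambda}\min\Big\{1,\frac1{Nc'_j}\Big\}.\tag{7}$$
A centered Poisson variable of variance $\nu$ has moment generating function at most $e^{\nu z^2}$ for $|z|\le1$. With $\zeta=\lambda/(64w_t)$, this gives $\mathbb Ee^{\pm\zeta\beta^t_j}\le e^{\lambda/256}$. Using $z^+\le e^{\zeta z}/\zeta$, we obtain
$$\mathbb E|\beta^t_j-\bar\beta^t_j|\le\frac2\zeta\,e^{\lambda/256-\zeta w_t/2}=\frac{128w_t}{\lambda}\,e^{-T}\le\theta w_t .\tag{8}$$
Multiplication by $P$ averages the noise:
$$\mathbb E\|P\beta^t\|_1\le\Big(\sum_i\frac{\mathbb E(P\beta^t)_i^2}{r'_i}\Big)^{1/2}\le\frac{w_t}4\sqrt{\chi/N},\tag{9}$$
where the first step is Cauchy–Schwarz with $\|r'\|_1\le1$, and the second uses independence and Eq. (7). The symmetric bounds hold for $\alpha^t$.

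**Marginals.** Row $i$ of $(Y^t+Y_0)\circ S^t$ sums to $r'_i(w_t-\bar\alpha^t_i+\alpha^{t+1}_i)-(P\bar\beta^t)_i$. Summing over $t$ gives
$$r'_i\Big(1-\theta+\alpha_i^{T+1}+\sum_{t=1}^T(\alpha^t_i-\bar\alpha^t_i)\Big)-\sum_{t=1}^T(P\bar\beta^t)_i .$$
By Eqs. (7)–(9), the expected total excess of these row sums over $r'$ is at most $3\theta+\frac14\sqrt{\chi/N}$. The three copies of $\theta$ come from $\alpha^{T+1}$, from clipping $\alpha$, and from clipping $\beta$.

The same bound holds for columns, and dropping the nonnegative terms $Y_0\circ S^t$ only reduces the excess. So Lemma 2.2 removes expected mass at most $6\theta+\frac12\sqrt{\chi/N}$.

**Profit.** The matrices $Y^t$ and $S^t$ are independent, and Eq. (8) gives $\mathbb ES^t_{ij}\ge(1-2\theta)w_t$. Before trimming, the expected profit is therefore at least
$$(1-2\theta)(1-\theta)\langle W,Y\rangle\ge\langle W,Y\rangle-3\theta .$$
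Subtract the trimmed mass and apply Eq. (6). ∎

### 4.2 Rounding to a plan

**Lemma 4.2.** *There is a procedure $\operatorname{BestPlan}(E)$ that reads the entries in $E\subseteq[n]^2$ and returns a plan with at most $|E|+2n$ nonzeros. Its profit is at least that of any subplan supported on $E$, minus $\theta$. It runs in time $n^{o(1)}\widetilde O(|E|+n)$.*

*Proof.* Round $r$ and $c$ down to multiples of $\theta/(2n)$. By Lemma 2.2, this lowers the best profit of a subplan on $E$ by at most $\theta$. After multiplying masses by $2n/\theta$ and profits by $Q$, the best subplan is the solution of an integer minimum-cost flow problem. Apply Lemma 2.3.

To complete it to a plan, repeatedly pick a deficient row and a deficient column and add mass until one of them is full. This uses at most $2n$ positions. It does not lower the profit, since $W\ge0$. ∎

### 4.3 Running time of approximate OT

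**Algorithm 1** (Approximate OT with small tropical rank).

1. Set the parameters as in Definition 3.1. If $s>n$, return $\operatorname{BestPlan}([n]^2)$.
2. Let $X\leftarrow\operatorname{BestPlan}(\emptyset)$.
3. Repeat $3T$ times:
   - Draw $s$ pairs from $X$ and read the block $M$.
   - Scale the block (Lemma 3.5) and learn a rule (Lemma 3.7).
   - Evaluate the rule on all rows and columns to obtain $x$ and $y$.
   - Draw a set $E$ of positions according to Eq. (5).
   - Let $X\leftarrow\operatorname{BestPlan}(E\cup\operatorname{supp}X)$.
4. Return $X$.

*Proof of Theorem 1.1.* If $s>n$, the output is $2\theta$-approximate, and we read $n^2\le s^2=\widetilde O(\epsilon^{-2}m^2)$ entries. Lemma 4.2 bounds the time. From now on assume $s\le n$, so that $nm+\epsilon^{-2}m^2=O(n^2)$.

We first prove correctness. Consider a round that starts from $X$ and produces $X_{\mathrm{new}}$. Let $(Y,Z)$ attain $G(\Pi)$ for the learned rule, and take $\widetilde Y$ from Lemma 4.1. Then $X-Z+\widetilde Y$ is a subplan supported on $E\cup\operatorname{supp}X$. Conditionally on $X$,
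$$\begin{aligned}
\mathbb E\,\delta(X_{\mathrm{new}})&\le\delta(X)-\mathbb E\langle W,\widetilde Y-Z\rangle+\theta\\
&\le\delta(X)-\mathbb E\,G(\Pi)+10\theta+\sqrt{17H/N}\\
&\le\tfrac34\,\delta(X)+28\theta,
\end{aligned}$$
where the first step follows from Lemma 4.2, the second from Lemma 4.1, Jensen's inequality and $\mathbb E\|x\|_1\le8H$, and the last from Lemma 3.10 and $N=H/\theta^2$.

The initial gap is at most $1$, and $(3/4)^{3T}\le\theta$. So the final expected gap is at most $113\theta$, and the expected excess cost for $C$ is at most $114\theta<\epsilon/10$. Markov's inequality gives the success probability.

Next we count the reads. In one round:

- The block takes $s^2=O(H^2/\theta^2)$ reads.
- Evaluating the rule takes at most $4kn$ reads.
- The expected number of draws is $4T\lambda\,\mathbb E[(n+N)\|x\|_1+n\|y\|_1]=O(T^2(nH+H^2/\theta^2))$.
- Completing the plan adds at most $2n$ positions to be read later.

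Entries are stored once read. The expected total is therefore $O(T^3(nH+H^2/\theta^2))=\widetilde O(nm+\epsilon^{-2}m^2)$.

Finally we bound the time. The matrix $\nu$ is a sum of three nonnegative rank-one matrices, so each draw takes $O(\log n)$ time after $O(n)$ preprocessing. The flow problems have expected size $\widetilde O(nm+\epsilon^{-2}m^2)$, and their sizes and integer data are always polynomial in $n$. Lemma 2.3 contributes the factor $n^{o(1)}$. ∎

## 5 Lower Bound

Both terms of Theorem 1.2 come from one construction, in which a single zero is hidden in each group of rows.

**Lemma 5.1.** *Let $n_1\ge n_2\ge16$, let $g$ divide $n_1$, and suppose $g/n_1\ge8\epsilon$. Split the rows of the all-ones $n_1\times n_2$ matrix into $g$ equal groups. Independently in each group, set one uniformly random entry to zero. For uniform marginals, an algorithm that succeeds with probability at least $0.9$ reads at least $n_1n_2/32$ entries in expectation.*

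*Proof.* Here the profit of a plan is the mass it places on zeros, which is at most $g/n_1$. We may assume that the output is always a plan.

We first bound the algorithm's profit from below. The number $z_j$ of zeros in column $j$ is binomial with mean $a=g/n_2$. Put $b=n_1/n_2\ge\max\{a,1\}$. The zeros lie in distinct rows, so the optimal profit is $\sum_j\min\{z_j,b\}/n_1$. We have
$$\mathbb E\min\{z_j,b\}\ge\mathbb E\Big[z_j-\frac{z_j^2}{4b}\Big]\ge a-\frac{a+a^2}{4b}\ge\frac a2 .$$
Hence the expected profit of the algorithm is at least
$$\frac g{2n_1}-\epsilon-\frac{0.1\,g}{n_1}\ge\frac g{4n_1}.$$

Next we bound it from above. Let $q$ be the expected number of reads, and let $R=n_1n_2/g$ be the number of entries in a group. Once the algorithm has read at least $R/2$ entries of a group, reveal its zero for free. This happens for at most $2q/R$ groups in expectation. Before it happens, each read finds the zero with conditional probability at most $2/R$. So at most $4q/R$ zeros become known in expectation, and each carries mass at most $1/n_1$.

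An unknown zero is conditionally uniform on at least $R/2$ entries, which together carry mass at most $1/g$. The unknown zeros therefore contribute expected profit at most $2/R$. Combining the two bounds,
$$\frac{4q}{Rn_1}+\frac2R\ge\frac g{4n_1}.$$
This gives $q\ge n_1(n_2-8)/16\ge n_1n_2/32$. ∎

*Proof of Theorem 1.2.* The matrix in Lemma 5.1 has $n_2$ columns and at most $g+1$ distinct rows, so its tropical rank is at most $\min\{n_2,g+1\}$. We pad it to size $n\times n$ by repeating rows and columns and splitting their masses. This does not increase the rank, and reads and plans transfer back to the original matrix.

Taking $n_1=g=n$ and $n_2=m$ gives the bound $\Omega(nm)$. Taking
$$g=m-1,\qquad n_1=n_2=g\,\big\lfloor\min\{n/g,\ 1/(8\epsilon)\}\big\rfloor$$
gives $\Omega(\min\{n,m/\epsilon\}^2)$. The larger of the two is $\Omega(\min\{n^2,\ nm+\epsilon^{-2}m^2\})$. ∎
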